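# The Price of Reweighting in Robust Principal Component Analysis: A Fourth-Power Law for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative robust kernel PCA of Huang and Yeh aims to minimize an expected concave loss of the squared residual. We determine how much worse than ordinary PCA a global minimizer of this population loss can be when there are no outliers and the feature vector has a log-concave density in $\mathbb R^d$. Keep $l$ components and put $m=d-l$. For every nonconstant, nonincreasing, log-concave weight function, including both of their robust weights, the worst-case ratio of reconstruction errors has order $m^4$. The worst-case ratio of explained variances has order $1+m^2d^2/l^3$. For the weight $e^{-\beta z}$, if $\beta$ times the PCA error is at most $b$, the first worst-case ratio has order $\min(1+b,m)^4$. All upper and lower bounds match up to universal constants.

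*Keywords:* Robust principal component analysis, minimum psi principle, log-concave distributions, tuning, lower bounds.

## 1. Introduction

Principal component analysis (PCA) fits an affine subspace by least squares, and kernel PCA does the same for feature vectors. Both are sensitive to outliers. A common remedy gives each observation a weight that decreases with its residual. Huang and Yeh [1] combine such weights with a Hebbian update on a fixed kernel basis. They describe its limit as a weighted mean together with the leading eigenvectors of a weighted covariance matrix.

They also observe that this limit differs from the PCA of the unpolluted data, and they leave the tuning of the weight open. Since the weights act on good observations too, part of the difference is present without any outlier. That part belongs to the objective itself, so a better optimizer or a longer stream cannot remove it.

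We measure it for log-concave feature vectors. These distributions are unimodal and have exponential tails. They include Gaussian vectors and uniform distributions on convex bodies, and the class is preserved by linear feature maps such as wavelet transforms. We show that even the best solution can have a reconstruction error of order $(d-l)^4$ times that of PCA, and that this is the worst case for the robust weights of [1]. We also find the sharp loss of explained variance and, for the exponential weight, the sharp dependence of the reconstruction error on the tuning parameter.

Section 2 reviews earlier work and the tools we use. Section 3 states the results. Section 4 constructs the examples that prove the lower bounds. Section 5 concludes, and the appendix proves the upper bounds.

## 2. Related Previous Work

### 2.1. Robust PCA by Reweighting

The minimum psi principle was developed in [2, 3] and extended to kernels in [4]. A recent streaming method uses the same objective [5]. Its exponential version is maximum correntropy PCA, where a narrow weight is known to permit several local optima [6]. Consistency results for residual-based subspace estimators typically assume elliptical distributions; see, for example, [7]. We know of no earlier sharp comparison of the psi principle with PCA over log-concave distributions. Filtering algorithms such as [8] have strong guarantees under contamination, but they do not minimize this objective.

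### 2.2. Sections of Log-Concave Densities

As the weight narrows, the objective becomes the integral of the density over the fitted subspace. Hensley [9] and Ball [10] relate such sections to the covariance matrix. Together with the slicing theorem [11], this determines the largest section in a given direction, of codimension $m$, up to a factor exponential in $m$. For central lines of a symmetric density, an upper bound of order $d^4$ in this limit can be assembled from inclusions between Ball's bodies and the radius bounds for isotropic bodies [12]. Our bounds are polynomial in every codimension, hold at every width, and are attained. The proof exchanges one direction at a time, as in maximal-volume matrix approximation [13].

Throughout, $c,C>0$ are universal constants that may change between lines. We use four published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa). If $Y$ is symmetric and log-concave and $\psi$ is a nonincreasing function of a seminorm, then $\mathbb E\psi(Y+a)\le\mathbb E\psi(Y)$ for every $a$ (Anderson) [12, 14].
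- **(F2)** If $Y\in\mathbb R^n$ has density proportional to $e^{-J}$ with $J$ convex, then $\mathbb EJ(Y)\le\inf J+n$ [15].
- **(F3)** For a log-concave $Y$ and a seminorm with $s^2=\mathbb E\|Y\|^2>0$, we have $\mathbb P(\|Y\|\le ts)\le Ct$ and $\mathbb P(\|Y\|\ge ts)\le Ce^{-ct}$ for $t>0$ (Latała [16] and Borell's lemma [12]).
- **(F4)** A log-concave density on $\mathbb R^n$ with covariance $S$ is bounded by $C^n(\det S)^{-1/2}$ (the slicing theorem of Klartag and Lehec [11]).

## 3. The Price of Reweighting and Its Sharp Order

### 3.1. Formulation

Let $X\in\mathbb R^d$ have a log-concave density. It plays the role of the kernel datum in [1]. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $1\le l<d$ and put $m=d-l$.

A *flat* $F$ is an $l$-dimensional affine subspace, with direction space $L$ and normal space $N=L^\perp$. Write $P_L$ for the orthogonal projection onto $L$. The reconstruction error and explained variance of $F$ are
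$$R(F)=\mathbb E\operatorname{dist}(X,F)^2,\qquad T(F)=\operatorname{tr}(P_L\Sigma).$$
PCA attains the best values, $R_*=\sum_{i>l}\lambda_i$ and $T_*=\sum_{i\le l}\lambda_i$.

A *weight* is a nonincreasing, right-continuous function $w:[0,\infty)\to[0,1]$ with $w(0)=1$. Put
$$\Psi(z)=\int_0^z w,\qquad z_F=\tfrac12\operatorname{dist}(X,F)^2.$$
A flat is *optimal* if it minimizes $\mathbb E\Psi(z_F)$ over all flats. Optimal flats exist by compactness.

By a *log-concave weight* we always mean a nonconstant one. Up to normalization, examples are the weights $e^{-\beta z}$ and $1/(1+e^{\beta(z-\xi)})$ of [1], Tukey's biweight, and hard rejection.

Let $Q_F$ be the law of $X$ reweighted in proportion to $w(z_F)$.

**Property 1.** *An optimal flat $F$ passes through the mean of $Q_F$, and $L$ is spanned by $l$ leading eigenvectors of the covariance of $Q_F$.*

Indeed, concavity gives
$$\Psi(z')\le\Psi(z)+w(z)(z'-z),\tag{1}$$
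so $F$ minimizes the mean squared distance under $Q_F$. Optimal flats therefore satisfy the limiting equations (21)–(22) of [1].

### 3.2. Upper and Lower Bounds

**Theorem 1 (Dependence on dimension).** *Let $X$ have a log-concave density and let $F$ be optimal for a log-concave weight. Then*
$$R(F)\le Cm^4\lambda_{l+1}\le Cm^4R_*,\qquad \frac{T_*}{T(F)}\le1+C\frac{m^2d^2}{l^3}.$$
*If $X$ is symmetric about a point of $F$, the bound on $R(F)$ holds for every weight.*

**Theorem 2 (Dependence on tuning).** *Let $X$ have a log-concave density and let $F$ be optimal for $w(z)=e^{-\beta z}$, $\beta>0$. Then*
$$R(F)\le CR_*+C(1+\beta R_*)^4\lambda_{l+1}.$$

**Theorem 3 (Sharpness).** *Fix any $1\le l<d$.*

*(a) For every weight with $\int_0^\infty z^{m/2}w(z)\,dz<\infty$, there is a symmetric log-concave density for which all optimal flats satisfy $R(F)\ge cm^4R_*$.*

*(b) For every such weight, there is a symmetric log-concave density for which all optimal flats satisfy $T_*/T(F)\ge c(1+m^2d^2/l^3)$.*

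*(c) For $w(z)=e^{-\beta z}$ and all $\beta,b>0$, there is a symmetric log-concave density with $\beta R_*\le b$ for which all optimal flats satisfy $R(F)\ge c\min(1+b,m)^4R_*$.*

Log-concave weights decay at least exponentially, so they satisfy the integral condition. The three theorems together give the orders stated in the abstract.

Slowly decreasing weights avoid the dependence on dimension.

**Property 2.** *If $zw(z)$ is nondecreasing, as for the Huber and Cauchy losses, then $R(F)\le CR_*$ for every log-concave $X$ and every optimal $F$.*

To see this, note that $t\mapsto\Psi(e^t)$ is convex and strictly increasing. By (F3), $\exp(\mathbb E\log z_F)\ge cR(F)$. Applying Jensen's inequality at $F$ and at the PCA flat gives
$$\Psi(cR(F))\le\mathbb E\Psi(z_F)\le\Psi(R_*/2).$$

## 4. Extremal Examples

For an integrable weight, define
$$\varphi(z)=\int_z^\infty w,\qquad G(F)=\mathbb E\varphi(z_F).$$
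Optimal flats maximize the *gain* $G$.

Both ratios in Theorem 3 are at least one. Parts (a) and (b) are therefore trivial for bounded $m$, and part (c) is trivial for bounded $\min(b,m)$.

For the remaining cases take $k\ge132$ and $(u,v,y)\in\mathbb R^l\times\mathbb R\times\mathbb R^k$. Set
$$\rho(y)=l+\frac{k(1-|y|)}{12},\quad \rho_0=\rho(0),\quad h=\frac{\rho_0}{12\sqrt l},\quad A(y)=\frac k2\Big(|y|-\frac12\Big)_+ .$$
Let the density be proportional to
$$g(u,v,y)=\mathbf 1\{|y|\le1,\ |u|\le\rho(y)\}\,\exp\big(-\max\{A(y),|v|/h\}\big).\tag{2}$$
It is log-concave and even in every coordinate, so its covariance is diagonal. Typical points have $|y|$ close to one, where $v$ is widely spread and $u$ is not. The weights select small $|y|$, where this comparison is reversed.

**Moments.** The variable $\tau=k(1-|y|)\in[0,k]$ has density proportional to
$$(1-\tau/k)^{k-1}(l+\tau/12)^l(1+A)e^{-A}.$$
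Its logarithmic derivative is at most $-(k-1)/k+1/12+1/2\le-1/3$. Thus $\tau$ is stochastically smaller than an exponential variable of mean 3.

With probability at least $1/2$ we have $\tau\le k/4$, and hence $A\ge k/8$. Given $y$, the density of $v$ is at most $1/(2h(1+A))$, so its second moment is at least $(hA)^2/3$. Therefore
$$\mathbb E|u|^2\le2l^2,\qquad \mathbb E|y|^2\le1,\qquad \mathbb Ev^2\ge h^2k^2/384.\tag{3}$$

**Gains.** Let $\zeta\in\mathbb R^{k+1}$ have density proportional to $\varphi(|\zeta|^2/2)$. The integral condition in Theorem 3 makes this possible when $k+1\le m$. Write $S(F)=\int_Fg$ and place $\zeta$ in the normal space of $F$. Up to a factor independent of $F$, the gain is
$$\mathbb E\,S(F+\zeta)\le S(L).\tag{4}$$
The inequality holds because an even log-concave marginal is largest at zero. Multiplying the data by $t$ amounts to replacing $\zeta$ by $\zeta/t$, and leaves both ratios unchanged. Let $L_0$ be the $u$-space and $e_v$ the unit vector along $v$.

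**Example 1 (Reconstruction error).** First take $l=1$, so that $h\ge1$. Choose the scale so that $\mathbb P(|\zeta|\le1/2)\ge1/2$. Then
$$\mathbb E\,S(L_0+\zeta)\ge\tfrac12\rho_0e^{-1/2}>0.3\rho_0.$$
A unit vector $e$ with $\langle e,e_v\rangle^2\ge1/2$ has $S(\mathbb Re)\le2\sqrt2h<0.24\rho_0$. By (4), every line whose gain is at least that of $L_0$ has $\langle e,e_v\rangle^2<1/2$. By (3), such a line has $R(F)\ge\frac12\mathbb Ev^2\ge ck^4$, whereas $R_*\le3$.

For general $l$ and $m\ge k+1$, call this vector $X_0$ and take
$$X_n=(X_0,\ nZ',\ Z''/n),$$
where $Z'\in\mathbb R^{l-1}$ and $Z''\in\mathbb R^{m-k-1}$ are independent standard Gaussian vectors. Let $G_0>0$ be the gain of $L_0$ for $X_0$. Any optimal flats $F_n$ have gain at least $G_0-o(1)$. By Anderson's inequality, their gain is at most each of
$$\mathbb E\varphi(|P_{N_n}nZ'|^2/2)\quad\text{and}\quad\mathbb E\varphi(|P_{N_n}X_0|^2/2).$$

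The first bound forces every subsequential limit of the direction spaces to contain the $Z'$-space. Let $e$ be its remaining orthogonal unit direction. The second bound shows that $\mathbb Re$ has gain at least $G_0$ for $X_0$. If $e$ has a nonzero projection onto the space of $X_0$, replacing $e$ by that projection can only increase this gain. Hence $\langle e,e_v\rangle^2<1/2$.

For large $n$, all optimal flats therefore have $R(F_n)\ge ck^4$, while $R_*\le4$. Taking $k=m-1$ proves (a).

For the exponential weight, choose units in which $\beta=8(k+1)$. Then $\mathbb E|\zeta|^2=1/8$, so Markov's inequality gives the required scale. Also $\beta R_*\le32(k+1)$. Taking $k+1=\min(m,\lfloor b/32\rfloor)$ proves (c).

**Example 2 (Explained variance).** Use (2) with the given $l$ and $k=m-1$, and shrink the $y$-coordinates by a factor $\eta<1$. The new function $g_\eta(u,v,y)=g(u,v,y/\eta)$ satisfies
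$$g_\eta\le g_0(u,v)\mathbf 1\{|y|\le\eta\},\qquad g_0=\mathbf 1\{|u|\le\rho_0\}e^{-|v|/h}.$$
Its integral over $L_0$ is $S_0$, the volume of an $l$-ball of radius $\rho_0$. Its integrals over translates of $L_0$ are continuous at the zero translate. By (4), we can choose the scale so that every optimal direction space has $\int_Lg_\eta\ge(1-\eta)S_0$.

Let $L$ be a subsequential limit of these spaces as $\eta\to0$. By the reverse Fatou lemma, $L\subset\{y=0\}$ and $\int_Lg_0\ge S_0$. After rotating $u$, the space $L$ is either $\{v=tu_1\}$ with $t\ge0$, or $\{u_1=0\}$.

If $U$ is uniform in the ball, $U_1$ has density at most $\sqrt l/\rho_0=1/(12h)$. Thus $|U_1|$ stochastically dominates a uniform variable on $[0,6h]$. For $t>0$,
$$\frac1{S_0}\int_Lg_0=\sqrt{1+t^2}\;\mathbb Ee^{-t|U_1|/h}\le\sqrt{1+t^2}\,\frac{1-e^{-6t}}{6t}\le\frac{\sqrt{1+t^2}}{1+3t}<1.$$
For $\{u_1=0\}$ the ratio is at most $1/6$. Hence $L=L_0$.

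For small $\eta$, (3) now gives $T(F)\le3l^2$ for all optimal flats, while $T_*\ge\mathbb Ev^2\ge cm^2d^2/l$. This proves (b) and completes the proof of Theorem 3. ∎

**Example 3 (Local minimizers).** Global optimality is needed in Theorem 1. Let $X$ be uniform on the rhombus $|x_1|/a+|x_2|\le1$, with $a>1$, and let $l=1$. The short diagonal has length 2, and its parallel chords are shorter. A nearby line $x_1=s+tx_2$ has chord length at most
$$\frac{2\sqrt{1+t^2}}{1+|t|/a}<2\qquad(0<|t|<2/a).$$
The diagonal is therefore a strict local maximum of chord length.

Fix a log-concave weight and enlarge the data. The normalized gain converges to chord length uniformly near this diagonal, so the objective has local minimizers tending to it. Their ratios $R(F)/R_*$ tend to $a^2$.

By (1), they are local, hence global, least-squares lines for their own weighted laws. Thus the limiting equations of [1] alone give no bound on the ratio, even in the plane.

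## 5. Conclusion

On clean log-concave data, the robust weights of [1] can multiply the reconstruction error of a global minimizer by order $(d-l)^4$, and by no more. For the exponential weight, keeping $\beta R_*$ bounded gives a constant factor in every dimension. Beyond that, the worst case grows as the fourth power of $\beta R_*$ until the dimension caps it.

These results concern the population objective and do not assert convergence of a recursion. The lower bounds already hold for the linear kernel. The upper bounds need log-concave features, which nonlinear kernels generally do not produce. We have not optimized the constants, and the sharp order for weights of intermediate polynomial decay is not determined here.

## 6. Appendix: Proofs of Theorems 1 and 2

Take the upper semicontinuous version of the density. For a subspace $W$, let $f_W$ be the density of $P_WX$, obtained by integrating over fibers. Define the convex *deficit*
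$$\Delta_W(x)=\log\frac{\max f_W}{f_W(x)}\ge0.$$
For $x\notin W$ we evaluate it at $P_Wx$. Write $\sigma(p)$ and $\sigma_Q(p)$ for the standard deviations of $\langle p,X\rangle$ under the original law and under $Q$.

For a log-concave weight, $\varphi$ is log-concave by (F1). The law $Q_F$ is also log-concave, since $w$ is nonincreasing and $z_F$ is convex.

### 6.1. Four Lemmas

**Lemma 1.** *(a) Let $U\subset W$ have dimensions $1\le j\le n\le M$. If a log-concave law $Q$ satisfies $\mathbb E_Q\Delta_W\le M$, then*
$$\det(\operatorname{Cov}_Q|_U)^{1/j}\le C(M/j)^2\det(\Sigma|_U)^{1/j}.$$

*(b) If $x,x'\in W$ have deficits at most $M$, with $M\ge\dim W$, then $|\langle p,x-x'\rangle|\le CM\sigma(p)$ for all $p\in W$.*

*(c) If $W=N\oplus\mathbb Ru$ with $u\perp N$, every $y\in N$ is the projection of some $\gamma\in W$ with $\Delta_W(\gamma)\le2\Delta_N(y)+2$.*

*Proof.* (a) Let $x_0$ be a mode of $f_U$ and put $\theta=j/(2M)$. Contract the fiber over $x_0$ toward a point $x\in W$. Log-concavity gives
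$$f_U\big((1-\theta)x_0+\theta P_Ux\big)\ge(1-\theta)^{n-j}e^{-\theta\Delta_W(x)}f_U(x_0).$$
For $Z\sim Q$, the vector $Z'=(1-\theta)x_0+\theta P_UZ$ thus has $\mathbb E\Delta_U(Z')\le\theta(M+2n)\le3j/2$.

We may assume that its covariance is nonsingular. Write $\operatorname{Ent}$ for differential entropy. Gibbs' inequality and the Gaussian entropy bound give
$$\operatorname{Ent}(Z')\le-\log\max f_U+\tfrac{3j}2\le\operatorname{Ent}(P_UX)+\tfrac{3j}2\le\tfrac12\log\det(\Sigma|_U)+Cj.$$
By (F4), $\operatorname{Ent}(Z')\ge\frac12\log\det(\theta^2\operatorname{Cov}_Q|_U)-Cj$. The claim follows.

(b) Apply (a) with $U=\mathbb Rp$ and $Q$ uniform on $[x,x']$.

(c) Let $\gamma$ maximize $f_W$ on the fiber over $y$, and let $x_0$ be a mode of $f_W$. On that fiber,
$$f_W(x)\le\sqrt{f_W(\gamma)f_W(x)}\le e^{-\Delta_W(\gamma)/2}f_W\big((x+x_0)/2\big).$$
Integration gives $f_N(y)\le2e^{-\Delta_W(\gamma)/2}\max f_N$. ∎

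The next lemma holds however narrow the weight is.

**Lemma 2.** *Let $F$ be optimal for a log-concave weight, and let $W\supset N$ have dimension $n$. Then $\mathbb E_{Q_F}\Delta_W\le2n$. In particular, the mean of $Q_F$ has deficit at most $2n$.*

*Proof.* Put the origin of $W$ at a mode of $f_W$, and let $a$ be the single point of $P_NF$. The function
$$\ell(y)=-\log\frac{\varphi(|y|^2/2)}{\varphi(0)}$$
is convex and vanishes at zero. Set $J(x)=\Delta_W(x)+\ell(P_Nx-a)$. For $0<t<1$,
$$tJ(x)\ge\Delta_W(tx)+\ell(P_Ntx-ta).$$
The parallel flat through $ta$ has no greater gain than $F$. Hence
$$e^{(1-t)\inf J}\int e^{-J}\le\int e^{-tJ}\le t^{-n}\int e^{-J}.$$
Letting $t\to1$ gives $\inf J\le n$.

Log-concavity makes $\varphi/w$ nonincreasing where $w>0$, so $w\ge\varphi/\varphi(0)$. The marginal of $Q_F$ on $W$ is therefore proportional to $e^{-J'}$, where $J'$ is convex and $\Delta_W\le J'\le J$. Apply (F2), and then Jensen's inequality for the last assertion. ∎

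We now rotate a flat toward a long segment of small deficit.

**Lemma 3.** *There is a universal $K\ge1$ with the following property. Let $0\in F$, let $u\in L$ be a unit vector, and put $W=N\oplus\mathbb Ru$. Suppose that $0$ and $\gamma\in W$ have $\Delta_W\le M$, where $M\ge m$, and that $D=|P_N\gamma|>0$. Put $v=P_N\gamma/D$, and let $q\in\operatorname{span}(u,v)$ be a unit vector orthogonal to $\gamma$. Define*
$$F_t=(L\cap u^\perp)+\mathbb R\gamma+(1-\theta)tq,\qquad\theta=\frac1{2M}.$$
*Take any log-concave weight with $G(F)>0$. Put $\delta^2=\mathbb E_{Q_F}\langle v,X\rangle^2$, and let $s>0$ satisfy $s^2\ge\mathbb E_{Q_F}\langle q,X\rangle^2$. Then*
$$\frac1{2Ks}\int_{-Ks}^{Ks}G(F_t)\,dt\ge\frac{cD}{M\max(s,\delta)}\,G(F).$$

*Proof.* **Step 1: A set carrying half of the gain.** By (F3), we can choose $K$ so that
$$B=\{x:\ \delta/K\le|\langle v,x\rangle|\le K\delta,\ |\langle q,x\rangle|\le Ks\}$$
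has $Q_F(B^c)\le1/8$.

By (F1), $H(r)=\mathbb E\varphi(z_F+r)$ is log-concave for $r\ge0$. Its right derivative at zero is $-\mathbb Ew(z_F)$, so $\int_0^\infty H\le G(F)^2/\mathbb Ew(z_F)$. On the other hand, $\varphi(z+r)\ge(\varphi(z)-rw(z))_+$ gives $\int_0^\infty H\ge\frac12\mathbb E[\varphi(z_F)^2/w(z_F)]$, with $0/0=0$. By Cauchy–Schwarz,
$$\mathbb E[\varphi(z_F);B^c]^2\le2G(F)^2Q_F(B^c).$$
Hence $\mathbb E[\varphi(z_F);B]\ge G(F)/2$.

**Step 2: The gain of the rotated flat.** Its normal space is $N'=W\cap\gamma^\perp$. For $\xi\in N'$ define
$$f^*(\xi)=\sup_rf_W(\xi+r\gamma),\qquad I_t=\int_{N'}f^*(\xi)\,\varphi(|\xi-tq|^2/2)\,d\xi.$$
For $x\in W$ and $x'\in[0,\gamma]$, log-concavity gives
$$f_W((1-\theta)x+\theta x')\ge e^{-1/2}f_W(x).$$
As $x'$ varies, these points fill a segment of length $\theta|\gamma|$ in one fiber over $N'$. Thus $f_{N'}((1-\theta)\xi)\ge e^{-1/2}\theta|\gamma|f^*(\xi)$. Change variables, and use $(1-\theta)^m\ge1/2$ and the monotonicity of $\varphi$, to obtain
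$$G(F_t)\ge c|\gamma|I_t/M.\tag{5}$$

**Step 3: Comparison.** Let $B_t=B\cap\{|\langle q,x\rangle-t|\le\delta/K\}$. The spaces $N$ and $N'$ share $N\cap v^\perp$, and their remaining directions are $v$ and $q$. On $B_t$ we therefore have $|P_{N'}x-tq|\le|P_Nx|$.

Each line parallel to $\gamma$ meets $B$ in length at most $2K\delta|\gamma|/D$. Integrating along these lines and using (5),
$$\mathbb E[\varphi(z_F);B_t]\le\frac{2K\delta|\gamma|}DI_t\le\frac{C\delta M}DG(F_t).$$
Each point of $B$ belongs to $B_t$ for a fraction at least $c\min(1,\delta/s)$ of $t\in[-Ks,Ks]$. Average over $t$ and apply Step 1. ∎

**Lemma 4.** *Let $F$ be optimal for a log-concave weight, and put the origin at the mean of $Q=Q_F$. Suppose that $0\ne y\in N$ has $\Delta_N(y)\le M$, where $M\ge m$. Then every unit vector $p\in L\oplus\mathbb Ry$ satisfies*
$$|y|\le CM\big(\sigma(p)+\sigma_Q(p)\big).$$
*If $p\in L$, the term $\sigma(p)$ can be omitted.*

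*Proof.* Put $v=y/|y|$. Choose a unit vector $u\in L$ with $p\in\operatorname{span}(u,v)$, and let $W=N\oplus\mathbb Ru$. Lift $y$ to $\gamma$ by Lemma 1(c). Together with Lemma 2, this gives $\Delta_W(0),\Delta_W(\gamma)\le4M$.

Let $\alpha=\langle p,\gamma\rangle/|y|$, so that $p-\alpha v\perp\gamma$. By Lemma 1(b), $|\alpha||y|\le CM\sigma(p)$. If $|\alpha|>1/2$, this proves the first assertion.

If $|\alpha|\le1/2$, or if $p\in L$, then $|p-\alpha v|\ge(1+|\alpha|)/3$. Property 1 gives $\sigma_Q(v)\le\sigma_Q(p)$. Hence the unit vector $q$ along $p-\alpha v$ has $\sigma_Q(q)\le3\sigma_Q(p)$. Apply Lemma 3 with $4M$ and $s=3\sigma_Q(p)$. Since no flat has greater gain than $F$, we obtain $|y|\le CM\sigma_Q(p)$. ∎

### 6.2. Proof for Theorem 1

**Reconstruction error.** Put the origin at the mean of $Q=Q_F$. By (F2) and Markov's inequality, $\Delta_N(X)\le4m$ with probability at least $3/4$. Together with (F3), this gives a point $y\in N$ with
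$$\Delta_N(y)\le4m,\qquad|y|^2\ge cR(F).\tag{6}$$
The space $L\oplus\mathbb Ry$ has dimension $l+1$. By the Courant–Fischer theorem it contains a unit vector $p$ with $\sigma(p)^2\le\lambda_{l+1}$.

Lemmas 2 and 1(a), applied to $W=N+\mathbb Rp$ and $U=\mathbb Rp$, give $\sigma_Q(p)\le Cm\sigma(p)$. Lemma 4 then gives $|y|\le Cm^2\sigma(p)$. Thus $R(F)\le Cm^4\lambda_{l+1}$.

**Explained variance.** Apply Lemmas 2 and 1(a) with $W=\mathbb R^d$ and $U=L$. Some unit vector $p\in L$ then has
$$\sigma_Q(p)^2\le C(d/l)^2\det(\Sigma|_L)^{1/l}\le Cd^2T(F)/l^3.$$
By (6) and the last assertion of Lemma 4, $R(F)\le Cm^2d^2T(F)/l^3$. Finally, $T_*\le\operatorname{tr}\Sigma\le T(F)+R(F)$.

**Symmetric data and arbitrary weights.** Put the origin at the center of symmetry, where every deficit vanishes. Choose $y$ as in (6) and a unit vector $p\in L\oplus\mathbb Ry$ with $\sigma(p)^2\le\lambda_{l+1}$. Construct $v,W,\gamma,\alpha$ as in Lemma 4, so that $\Delta_W(\gamma)\le10m$.

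Suppose that $D=|y|>C_1m^2\sigma(p)$ for a large constant $C_1$. Then $|\alpha|\le Cm\sigma(p)/D\le1/2$. Let $q$ be the unit vector along $p-\alpha v$.

Every loss has the form $\Psi(z)=\int\min(z,r)\,\pi(dr)$ for a probability measure $\pi$ on $(0,\infty]$. Let $Q_r$ be the symmetric log-concave law of $X$ given $z_F<r$. By (F2), $\mathbb E_{Q_r}\Delta_W\le m+1$, so Lemma 1(a) gives $\sigma_{Q_r}(p)\le Cm\sigma(p)$. Also,
$$\delta_r:=\sigma_{Q_r}(v)\le\sqrt{R(F)}\le CD.$$
Therefore $\sigma_{Q_r}(q)\le s:=C_2m\sigma(p)$ for all $r$, with $C_2$ independent of $C_1$.

Use the flats $F_t$ of Lemma 3, with $M=10m$ and $t$ uniform on $[-Ks,Ks]$. They do not depend on $r$.

- If $\delta_r>(K+1)s$, each $F_t$ has smaller mean squared distance than $F$ under $Q_r$. By (1), it has strictly smaller expected loss $\min(z,r)$. This case includes $r=\infty$ when $C_1$ is large, because Lemma 1(b) gives $\sigma(v)\ge cD/m$.
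- If $\delta_r\le(K+1)s$, apply Lemma 3 to the weight $\mathbf 1\{z<r\}$. For large $C_1$, the average gain of $F_t$ exceeds that of $F$.

Integrating over $\pi$ shows that $F_t$ has strictly smaller objective than $F$ on average. This contradicts optimality. Hence $D\le C_1m^2\sigma(p)$, and (6) completes the proof. ∎

### 6.3. Proof for Theorem 2

Put $b=\beta R_*$ and $k=\lceil b\rceil$. Place the origin at the mean of $Q_F$ and write $Y=P_NX$. Optimality and Jensen's inequality at the PCA flat give
$$\mathbb Ee^{-\beta|Y|^2/2}\ge e^{-b/2}.\tag{7}$$
Consequently,
$$\mathbb P(|Y|^2\le2R_*)\ge\frac{e^{-b/2}-e^{-b}}{1-e^{-b}}\ge\tfrac12e^{-b/2}.\tag{8}$$

**Step 1: Only $k$ residual directions can be large.** Let $\omega$ be the sum of the eigenvalues of $\operatorname{Cov}Y$ after the $k$ largest. We claim that $\omega\le CR_*$. The argument uses the link between slicing and small-ball probabilities, as in [17]. We may assume $m>k$.

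Take coordinates in an eigenbasis, ordered by decreasing variance, and group their indices modulo $k$. Each group has total variance at least $\omega/k$. Sum the coordinates in each group with independent random signs, obtaining $Y'\in\mathbb R^k$.

For each choice of signs, $Y'$ is log-concave with covariance at least $(\omega/k)I$. For fixed $Y$, the average of $|Y'|^2$ over the signs is $|Y|^2$. By (8) and Markov's inequality, some choice of signs gives the first inequality in
$$\tfrac14e^{-b/2}\le\mathbb P(|Y'|^2\le4R_*)\le(CR_*/\omega)^{k/2}.$$
The second follows from (F4) and the volume of a $k$-ball. Since $k\ge\max(1,b)$, the claim follows.

**Step 2: Absorbing the other directions.** Let $N_1$ be spanned by the first $\min(k,m)$ eigenvectors and $\mathbb EY$. Write $Y=Y_1+Y_2$, with $Y_1\in N_1$ and $Y_2\perp N_1$. Then $\dim N_1\le k+1$ and $\mathbb E|Y_2|^2\le\omega\le CR_*$.

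Reweight $X$ by $e^{-\beta|Y_2|^2/2}$ and project it onto $L\oplus N_1$. Call the resulting log-concave vector $\widetilde X$. Since the exponential weight factors, $F$ is optimal for $\widetilde X$, and its weighted law is the projection of $Q_F$.

The density of $P_{N_1}\widetilde X$ is proportional to $f_{N_1}\kappa$, where
$$\kappa(y)=\mathbb E\big[e^{-\beta|Y_2|^2/2}\mid Y_1=y\big]\le1.$$
Its deficit therefore satisfies $\widetilde\Delta\le\Delta_{N_1}-\log\kappa$. Under the original law, (F2) and Jensen's inequality give
$$\mathbb E\widetilde\Delta(Y_1)\le k+1+\tfrac\beta2\mathbb E|Y_2|^2\le C(1+b).$$
As in (6), there is $y\in N_1$ with $\widetilde\Delta(y)\le C(1+b)$ and $|y|^2\ge c\,\mathbb E|Y_1|^2$.

**Step 3: Applying Lemma 4.** Choose a unit vector $p\in L\oplus\mathbb Ry$ with $\sigma(p)^2\le\lambda_{l+1}$. By (7), both $Q_F$ and the reweighting in Step 2 have density at most $e^{b/2}$ relative to the original law. Integrating the exponential tail in (F3) shows that the standard deviation along $p$ under either law is at most $C(1+b)\sigma(p)$.

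Lemma 4 for $\widetilde X$, with $M=C(1+b)$, now gives $|y|\le C(1+b)^2\sigma(p)$. Therefore
$$R(F)=\mathbb E|Y_1|^2+\mathbb E|Y_2|^2\le C(1+b)^4\lambda_{l+1}+CR_*.\qquad∎$$
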